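# How Many Features Make Shuffling SGD with Batch Normalization Diverge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cover's theorem says that $n$ randomly labeled points in general position become separable at $n/2$ features. We ask for the corresponding law when the points are batch normalized and a linear classifier is trained by Single Shuffle (SS) or Random Reshuffle (RR) with batch size $B$. For SS, we give an exact formula, valid for every feature density, for the probability that the iterates are unbounded. Its threshold is $n/2-n/(B2^B)$. If the batches are small or the features have low rank, the full-batch risk starts to diverge at this same threshold. For RR, the governing quantity is the number $M$ of batches containing a single class. RR is almost surely stable with $(B-1)M$ features, and with one more feature it diverges on an open set of datasets. For Gaussian features and fixed $B$, its iterates become unbounded at $(1+o(1))(B-1)M$ features. This is about $2^{B-1}$ times smaller than the stability range stated by Wu, Yun and Sra, which our results correct.

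## 1 Introduction

Whether logistic regression has a finite solution depends on the number of features $d$. For random labels, the transition occurs at $d=n/2$ whatever the feature density (Cover, 1965).

Batch normalization (BN) (Ioffe and Szegedy, 2015) changes the dataset that the optimizer sees. Wu, Yun and Sra (2023) showed that SS, which keeps one permutation, and RR, which redraws it every epoch, train on two different normalized datasets. If such a dataset is even partly separable, the weights can grow in a direction that misclassifies the data under full-batch normalization. The full-batch risk, called the *GD risk*, then diverges.

We ask: **at how many features does this happen, and how many more features does reshuffling allow?** Cover's theorem does not apply, for three reasons:

1. Every normalized batch sums to zero, so the points are not in general position.
2. Under RR each example reappears in many batches, so the labels of the normalized points are strongly dependent.
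3. The algorithm is trained on one dataset and evaluated on another, so separability alone does not imply divergence.

### 1.1 Summary of our contributions

We study the network $W\Gamma\,\mathsf{BN}(X)$ of Wu, Yun and Sra. Our results concern its actual SGD iterates and do not assume that they converge in direction.

- In Section 3, we compute the exact probability that the SS iterates are unbounded under random labels (Theorem 3). We then show that label noise turns unbounded iterates into divergence (Theorem 5). This gives a sharp, distribution-free divergence threshold (Corollary 4).
- In Section 4, we find the exact largest dimension in which RR, or any pool of permutations, is stable for every density (Theorem 6). For Gaussian features, we show that the iterates become unbounded just above this dimension (Theorem 7). A single shuffle keeps the iterates bounded up to about $n/2$ features. Asymptotically, each further shuffle adds only $2^{1-B}(1-1/B)n$ (Corollary 8).

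### 1.2 Related work

**Shuffling and BN.** Wu, Yun and Sra (2023) is the closest work. They introduced the normalized datasets, computed their ranks, and observed that single-class batches end up on the decision boundary. They identify regimes where SS *can* diverge, and give a toy dataset with $B=d=2$ on which it does so under convergence assumptions. Section 4.3 compares our thresholds with their stability statements.

**Separability thresholds.** Candès and Sur (2020) extended Cover's threshold to informative labels with Gaussian features. Rotondo, Pastore and Gherardi (2020) study groups of points that share a label. Neither setting involves batch normalization. Our count uses the classical enumeration results of Zaslavsky (1975) and Las Vergnas (1980).

**Implicit bias.** Ji and Telgarsky (2019) analyze logistic regression on partly separable data. Cao et al. (2023) and Gao et al. (2026) study linear BN models trained with the full batch, where the training and evaluation datasets coincide. Our proof of Proposition 1 adapts the mirror descent view of diagonal networks (Woodworth et al., 2020; Even et al., 2023).

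## 2 Problem setup

Throughout, $n=mB$ with $B\ge3$ and $m\ge2$. We write $\odot$ for the entrywise product.

**Data.** The features are $X\in\mathbb R^{d\times n}$ and the labels are $y\in\{\pm1\}^n$. A batch is a set $S\subset[n]$ of size $B$. It is *monochromatic* if $y$ is constant on it, and *mixed* otherwise.

**Assumption 1 (Density).** $X=A\Xi$, where $(A,\Xi)$ has a joint density on $\mathbb R^{d\times r}\times\mathbb R^{r\times n}$ and $B-1\le r\le d$.

Taking $r=d$ covers every density on $X$: draw an independent Gaussian $A$ and set $\Xi=A^{-1}X$. Taking $r<d$ covers $r$-dimensional inputs passed through a frozen linear layer of width $d$.

**Assumption 2 (Random labels).** $y$ is uniform on $\{\pm1\}^n$ and independent of $X$.

**Prediction model.** For a nonconstant vector $x$, let $\mathsf{BN}(x)=(x-\bar x\mathbf 1)/\sigma(x)$, where $\bar x$ and $\sigma(x)^2$ are its empirical mean and variance. On matrices, $\mathsf{BN}$ acts row by row. Let $z_{S,i}$, for $i\in S$, be the columns of $\mathsf{BN}(X_S)$. They sum to zero, and their entries are at most $\sqrt{B-1}$ in absolute value.

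With $W=w^\top$ and $\Gamma=\operatorname{diag}(\gamma)$, the network outputs $\langle v,z_{S,i}\rangle$, where $v=w\odot\gamma$. We call $y_i\langle v,z_{S,i}\rangle$ a *margin* of $v$. As in Wu, Yun and Sra, there is no bias and no stabilizing constant in BN.

**Loss functions.** Let $\ell(s)=\log(1+e^{-s})$ and $\mathcal L_S(v)=\sum_{i\in S}\ell(y_i\langle v,z_{S,i}\rangle)$. The GD dataset and the GD risk $\mathcal L_{\rm GD}$ are obtained by taking $S=[n]$.

**Optimization methods.** A permutation splits $[n]$ into $m$ consecutive batches. A *pool* $\Pi$ is a finite list of permutations, chosen independently of the data. Epoch $k$ draws a fresh uniform member of $\Pi$ and takes one gradient step in $(w,\gamma)$ on each of its batches. SS has $|\Pi|=1$, and RR uses all permutations. We start at $(w,\gamma)=(\mathbf 0,\mathbf 1)$ and use stepsizes satisfying
$$0<\eta_k\le \frac1{2B},\qquad \sum_k\eta_k=\infty,\qquad\sum_k\eta_k^2<\infty .$$
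Let $v^k$ be the value of $v$ at the start of epoch $k$. The algorithm **escapes** if $\sup_k\|v^k\|=\infty$. It **diverges** if $\sup_k\mathcal L_{\rm GD}(v^k)=\infty$. Divergence implies escape.

## 3 Main SS results: a distribution-free law for divergence

We first reduce escape to a geometric property, and then compute its probability. Proofs are in Appendices A and C.

### 3.1 Framework: from trajectories to ranks

The *pool dataset* consists of the pairs $(z_{S,i},y_i)$ over all batches $S$ occurring in $\Pi$. Its risk is
$$\mathcal L_\Pi=\frac1{|\Pi|}\sum_{\pi\in\Pi}\ \sum_{S\text{ batch of }\pi}\mathcal L_S .$$
Following Wu, Yun and Sra, we call a dataset *SC* (strongly convex) if no vector has all margins nonnegative and some margin positive. Equivalently, its logistic risk attains its infimum.

**Proposition 1 (Escape criterion).** *Fix a pool and any data on which $\mathsf{BN}$ is defined. Almost surely, $\liminf_k\mathcal L_\Pi(v^k)=\inf\mathcal L_\Pi$, and the algorithm escapes if and only if the pool dataset is not SC.*

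To count labelings we need the rank of every subset of the normalized points. The next statement refines the rank formula of Wu, Yun and Sra and extends it to $r<d$.

**Proposition 2 (Ranks).** *Under Assumption 1, the following holds almost surely. For all distinct batches $S_1,\dots,S_b$ and subsets $I_j\subset S_j$,*
$$\operatorname{rank}\{z_{S_j,i}:j\le b,\ i\in I_j\}=\min\Big\{d,\ \sum_{j=1}^b\min\{|I_j|,B-1\}\Big\}.$$

### 3.2 The probability of divergence

Let $N_1,\dots,N_m$ be independent $\mathrm{Bin}(B,\frac12)$ variables. Define
$$J=\sum_{j=1}^m\min\{N_j,B-1\},\qquad d'=\min\{d,n-m\},$$
$$p=2\,\mathbb P\big[d'-J\text{ is positive and odd}\big],\qquad \varepsilon=\min\Big\{(1-2^{-B})^m,\ \mathbb P\big[\mathrm{Bin}(n-1,\tfrac12)<r\big]\Big\}.$$

**Theorem 3 (Law of SS divergence).** *Under Assumptions 1 and 2,*
$$\mathbb P[\text{SS escapes}]=p,\qquad p-\varepsilon\le\mathbb P[\text{SS diverges}]\le p .$$

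The number $p$ depends only on $n$, $B$ and $d$. For any fixed $c>0$, the error $\varepsilon$ tends to zero in two regimes: $B\le(1-c)\log_2n$ with any rank, and $r\le(\frac12-c)n$ with any batch size allowed by Assumption 1.

**Corollary 4 (SS threshold).** *Under the same assumptions, let*
$$d_{\rm SS}=\frac n2-\frac{n}{B2^B},\qquad s\ge0.$$
*If $d\le d_{\rm SS}-s$, then SS diverges with probability at most $2e^{-2s^2/n}$. If $d\ge d_{\rm SS}+s$, it diverges with probability at least $1-2e^{-2s^2/n}-2^{m-n}-\varepsilon$.*

The threshold lies below Cover's. For example, take $B=3$ and $d/n\to\kappa\in(\frac{11}{24},\frac12)$. For every density, with probability tending to one, SS diverges although the GD risk has a minimizer. For fixed $B$, adding features does not help: SS still diverges when $r=d\gg n$, where the GD dataset is separable.

### 3.3 Label noise turns escape into divergence

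The second half of Theorem 3 rests on a symmetry. Since $\ell(-s)-\ell(s)=s$ and the outputs on a batch sum to zero,
$$\sum_{i\in S}\ell(\langle v,z_{S,i}\rangle)=\sum_{i\in S}\ell(-\langle v,z_{S,i}\rangle).\tag{1}$$
Flipping all the labels of a monochromatic batch therefore leaves the entire SS trajectory unchanged. The GD risk does depend on these labels, so an escaping trajectory must guess all of them correctly to avoid divergence. This argument also applies to informative labels.

**Theorem 5 (Escape implies divergence).** *Suppose Assumption 1 holds. Suppose that, given $X$, the labels are independent with $\mathbb P[y_i=1\mid X]\in[\delta,1-\delta]$. Then*
$$\mathbb P[\text{SS escapes but does not diverge}]\le\min\big\{(1-\delta^B)^m,\ \mathbb P[\text{the GD dataset is not SC}]\big\}.$$

## 4 Main RR results: monochromatic batches set the threshold

Let $M$ be the number of distinct monochromatic batches in the pool. For RR with class sizes $n_\pm$, we have $M=\binom{n_+}B+\binom{n_-}B$.

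The margins on a monochromatic batch sum to zero, so they are all nonnegative only if they all vanish. This imposes $(B-1)M$ linear equations on a direction of escape. The mixed batches impose inequalities, and they are typically about $2^{B-1}-1$ times as numerous. We show that they nevertheless do almost nothing to prevent escape. Proofs are in Appendix B.

### 4.1 The exact worst-case threshold

**Theorem 6 (Worst-case threshold).** *Fix a pool and a labeling.*

*(a) Under Assumption 1, if $d\le(B-1)M$, then almost surely the algorithm does not escape.*

*(b) Suppose that $n_+=n_-$, that $n>B^2+1$, and that the pool has both monochromatic and mixed batches. For $d=(B-1)M+1$, there is a nonempty open set of $X\in\mathbb R^{d\times n}$ on which the algorithm diverges almost surely.*

### 4.2 Gaussian features attain the threshold

Consider either RR or a pool of $K\le n^B$ independent uniform permutations. For RR, let $M'=M$. For the random pool, let $M'$ count the monochromatic batches with multiplicity.

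**Theorem 7 (Escape on Gaussian features).** *There is an absolute constant $C_0$ with the following property. Let $X$ have independent $N(0,1)$ entries, let Assumption 2 hold, and let $n\ge C_0B^3\log n$. Then, outside an event of probability at most $1/n$, the inequality*
$$d\ge(B-1)M'+C_0B^3\sqrt{nd\log n}\tag{2}$$
*implies that some $v$ has zero margins on every monochromatic batch and positive margins on every mixed batch of the pool, and that the algorithm escapes.*

The proof uses the fact that a monochromatic batch is unaffected by shifting one class relative to the other. For Gaussian features, the vector of these shifts is therefore independent of all $(B-1)M$ equations. We project it onto their solution space, and show that the projection classifies every mixed batch.

**Corollary 8 (Sharp escape thresholds).** *In the setting of Theorem 7, fix $B$ and $c>0$, and let $n\to\infty$ with $d\ge B-1$. Put*
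$$d_*=\begin{cases}2^{1-B}(B-1)\binom nB&\text{for RR},\\[2pt] 2^{1-B}(1-1/B)\,Kn&\text{for $K$ shuffles, where }\log n\ll K\ll n^{B-1}.\end{cases}$$
*The probability of escape tends to $0$ if $d\le(1-c)d_*$, and to $1$ if $d\ge(1+c)d_*$.*

Theorem 7 also allows $B$ to grow. If $K\le2^B$, then $\mathbb E[(B-1)M']\le2n$. By Markov's inequality, $O(B^6n\log n)$ features then cause escape with probability tending to one.

### 4.3 Comparison with earlier guarantees

Wu, Yun and Sra (2023, Section 4.1 and Appendices B.2–B.3) state two stability guarantees. The first is that RR almost surely does not diverge for $d\le(B-1)\binom nB$. The second is that, for balanced labels and $B=o(\log n)$, the SS dataset is SC with high probability whenever $d\le n-m$.

Both ranges are too large. For $n=12$ and $B=3$, the first extends to $d=440$, whereas Theorem 6(b) gives divergence at $d=81$. For the second, fix $B$ and take Gaussian features with $d/n\to0.6$. By (4) below, the SS dataset is SC with exponentially small probability. This remains true after conditioning on balanced labels, an event of probability of order $n^{-1/2}$.

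The gap is in the first lemma of their Appendix B.1. The origin lies in the relative interior of the convex hull of a monochromatic batch, but it may lie on the boundary of the hull of the whole class.

Their qualitative conclusion survives. For fixed $B$, RR is stable with order $n^B$ features, whereas SS with random labels is stable with only order $n$.

## 5 Conclusion

SS with batch normalization obeys an exact analogue of Cover's theorem, and the additional stability of reshuffling is measured by the number of monochromatic batches.

Three questions remain open. For Gaussian features above the RR threshold, we prove escape but do not determine whether the GD risk diverges. For SS with both large batches and rank at least $n/2$, the escape probability is exact but the error $\varepsilon$ need not be small. Finally, our proofs do not cover a bias term or trainable layers before BN.

## A Proofs for SS results

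The permutation is independent of the data, so we treat its batches $S_1,\dots,S_m$ as fixed.

### A.1 Proof of Theorem 5

Write each column of $\Xi$ as $\xi_i=\mu_j+\tilde\xi_i$ for $i\in S_j$, where $\mu_j$ is the batch mean. Let $a_1,\dots,a_d$ be the rows of $A$. Since $r\ge2$, almost surely no two rows are parallel. The SS trajectory depends on $(A,\tilde\Xi,y)$ but not on $\mu=(\mu_1,\dots,\mu_m)$.

If SS escapes, the limits of $v^k/\|v^k\|$ along subsequences with $\|v^k\|\to\infty$ form a nonempty compact set. Let $u$ be its lexicographically smallest element. This is a measurable function of the trajectory.

**The GD outputs of $u$ do not vanish.** Fix $(A,\tilde\Xi,y)$. The GD outputs of $u$, summed over $S_j$, equal
$$h_j(\mu)=B\sum_{t=1}^d u_t\,\frac{\langle a_t,\mu_j-\bar\mu\rangle}{\sqrt{s_t^2+\frac1m\sum_l\langle a_t,\mu_l-\bar\mu\rangle^2}},$$
where $\bar\mu=\frac1m\sum_l\mu_l$ and $s_t^2=\frac1n\sum_i\langle a_t,\tilde\xi_i\rangle^2>0$. This function is real analytic on $\mathbb R^{r\times m}$.

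Set $\mu_j=\tau b$ and all other means to zero. As $\tau\to\infty$,
$$h_j\to B\sqrt{m-1}\sum_tu_t\operatorname{sgn}\langle a_t,b\rangle .$$
The last sum jumps by $\pm2u_t$ when $b$ crosses $a_t^\perp$ at a generic point. Since $u\neq0$, we get $h_j\not\equiv0$, so its zero set is null. By Fubini's theorem and a union over the finitely many labelings, almost surely on the event of escape we have $h_j\ne0$ for every $j$.

**The two bounds.** Suppose that SS escapes but does not diverge. Then all GD margins of $u$ are nonnegative. They are not all zero, so the GD dataset is not SC. This proves the second bound. Moreover, each monochromatic batch $S_j$ must have label $\operatorname{sgn}h_j$.

Condition on $X$, and let $p_j^\pm\ge\delta^B$ be the probability that $S_j$ has constant label $\pm1$. Condition further on the set $\mathcal M$ of monochromatic batches and on the labels of the other batches. By (1), this determines the trajectory, and hence $u$ and every $h_j$. The labels of the batches in $\mathcal M$ remain independent. They all take their required values with probability at most
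$$\prod_{j\in\mathcal M}\frac{\max\{p_j^+,p_j^-\}}{p_j^++p_j^-}.$$
Averaging over $\mathcal M$ gives $\prod_{j=1}^m(1-\min\{p_j^+,p_j^-\})\le(1-\delta^B)^m$. ∎

### A.2 Proof of Theorem 3

We use the following formula (Zaslavsky, 1975; Las Vergnas, 1980). For nonzero vectors $z_1,\dots,z_n$ with rank function $\operatorname{rk}$,
$$\#\{y:(z_i,y_i)_{i\le n}\text{ is SC}\}=\sum_{I\subset[n]}(-1)^{\operatorname{rk}[n]-\operatorname{rk}I}.\tag{3}$$
Indeed, by Stiemke's lemma, SC means that $\sum_i\lambda_iy_iz_i=0$ for some strictly positive $\lambda_i$. These labelings are the totally cyclic reorientations, which are counted by the Tutte polynomial at $(0,2)$. That evaluation is the right side of (3).

Let $I$ be a uniform subset of $[n]$. The sizes $N_j=|I\cap S_j|$ are independent $\mathrm{Bin}(B,\frac12)$ variables. By Proposition 2, $\operatorname{rk}[n]=d'$ and $\operatorname{rk}I=\min\{d',J\}$. Hence, for almost every $X$,
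$$\mathbb P[\text{the SS dataset is SC}\mid X]=\mathbb E(-1)^{(d'-J)_+}=1-p.$$
Proposition 1 gives $\mathbb P[\text{SS escapes}]=p$, which also bounds the probability of divergence from above.

For the lower bound, apply Theorem 5 with $\delta=\frac12$. It remains to show that
$$\mathbb P[\text{the GD dataset is not SC}]\le\mathbb P[\mathrm{Bin}(n-1,\tfrac12)<r].$$
This is trivial for $r\ge n$, so let $r<n$. The GD points are images of the vectors $\xi_i-\bar\xi\in\mathbb R^r$ under an injective linear map. Almost surely their rank function is therefore $\min\{|I|,r\}$. By (3) and Pascal's rule, the probability in question is
$$2^{1-n}\Big[\tbinom n{r-1}+\tbinom n{r-3}+\cdots\Big]=2^{1-n}\sum_{l<r}\tbinom{n-1}l.\qquad∎$$

### A.3 Proof of Corollary 4

We have $\mathbb EJ=m(B/2-2^{-B})=d_{\rm SS}$. The variable $J$ is a function of $n$ independent bits, each of which changes it by at most one. By the bounded differences inequality, each tail at distance $s$ has probability at most $e^{-2s^2/n}$.

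If $d\le d_{\rm SS}-s$, then $p\le2\,\mathbb P[J<d]\le2e^{-2s^2/n}$.

Now let $d\ge d_{\rm SS}+s$. We have $\mathbb E(-1)^{N_j}=0$, and truncation changes the parity only when $N_j=B$. Thus $|\mathbb E(-1)^J|=(2^{1-B})^m=2^{m-n}$. Since $J\le n-m$, the events $J>d'$ and $J>d$ coincide. Therefore
$$1-p\le|\mathbb E(-1)^J|+2\,\mathbb P[J>d]\le2^{m-n}+2e^{-2s^2/n}.\tag{4}$$
Both claims now follow from Theorem 3. ∎

## B Proofs for RR results

### B.1 Proof of Theorem 6

**Part (a).** A vector with nonnegative margins is orthogonal to all points of the monochromatic batches. By Proposition 2, these points span $\mathbb R^d$. The dataset is thus SC, and Proposition 1 applies.

**Part (b).** For $x\in\mathbb R^n$ with distinct entries, let $\phi(x)$ list the vectors $\mathsf{BN}(x_S)$ over the monochromatic batches. It takes values in a product $H$ of $M$ zero-sum spaces, and $\dim H=(B-1)M=d-1$. By Lemma 9 in Appendix C.2, the image under $\phi$ of any nonempty open set spans $H$.

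*Construction.* Assume $y_1=1$. Since $\mathsf{BN}(e_1)_1=\sqrt{n-1}>B$, there is a vector $x$ with distinct entries and $\mathsf{BN}(x)_1>B$. Choose rows $X_4,\dots,X_d$ so that $\phi(x),\phi(X_4),\dots,\phi(X_d)$ are independent. They span a hyperplane of $H$.

Let $\beta\neq0$ be a linear functional vanishing on that hyperplane. Let $\alpha$ be a linear functional that vanishes on $\phi(X_4),\dots,\phi(X_d)$ and satisfies $\alpha(\phi(x))=1$. The ratio $\psi=(\beta\circ\phi)/(\alpha\circ\phi)$ is continuous near $x$. It vanishes at $x$, but not on any whole neighborhood of $x$.

Choose $x''$ near $x$ with $\psi(x'')\ne0$. By the intermediate value theorem, some $x'$ on the segment from $x$ to $x''$ satisfies $\psi(x')=\frac{B-1}{B+1}\psi(x'')$. For small $\tau>0$, define the first three rows and weights by
$$X_1=y+\tau x',\qquad X_2=y-\tau x'',\qquad X_3=-x,$$
$$v_1=\frac{B+1}{2\alpha(\phi(x'))},\qquad v_2=\frac{B-1}{2\alpha(\phi(x''))},\qquad v_3=1 .$$

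*Monochromatic batches.* Since $y$ is constant on these batches,
$$\sum_{t\le3}v_t\phi(X_t)=v_1\phi(x')-v_2\phi(x'')-\phi(x).$$
Both $\alpha$ and $\beta$ annihilate this vector, so it lies in the span of $\phi(X_4),\dots,\phi(X_d)$. It tends to zero as $x''\to x$. Hence there are weights $v_4,\dots,v_d$, also tending to zero, with $\sum_tv_t\phi(X_t)=0$.

Since $\beta(\phi(X_2))\ne0$, the vectors $\phi(X_2),\dots,\phi(X_d)$ form a basis of $H$. Thus the vectors with zero margins on all monochromatic batches are exactly the multiples of $v$.

*Mixed batches and the full batch.* Let $x''\to x$ and $\tau\to0$. If $S$ is mixed or $S=[n]$, the outputs of $v$ on $S$ tend to
$$B\,\mathsf{BN}(y_S)-\mathsf{BN}(x_S).$$
On a mixed batch, $y_i\mathsf{BN}(y_S)_i\ge1/\sqrt{B-1}$. Each limiting margin is therefore at least $B/\sqrt{B-1}-\sqrt{B-1}>0$. On the full batch, $\mathsf{BN}(y)=y$, so the limiting margin of example 1 is $B-\mathsf{BN}(x)_1<0$.

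Fix $x''$ and $\tau$ for which these strict inequalities hold. They persist on a neighborhood of $X$, because the one-dimensional kernel that defines $v$ varies continuously.

*Divergence.* On this neighborhood, the vectors with nonnegative margins form the ray through $v$, and the dataset is not SC. By Proposition 1, almost surely the risk tends to its infimum along a subsequence of iterates. The infimum is not attained, so their norms tend to infinity. Every limit direction of this subsequence has nonnegative margins, and hence equals $v/\|v\|$. The GD loss of example 1 therefore tends to infinity along the subsequence. ∎

### B.2 Proof of Theorem 7

In this proof $C$ denotes absolute constants that do not depend on $C_0$. Put $\lambda=(B+4)\log n$.

**Conditioning.** In any one permutation, the number of monochromatic batches is $\mathrm{Bin}(m,2^{1-B})$. It exceeds $m/2$ with probability at most $e^{-m/8}$. For large $C_0$, we may therefore discard an event of probability at most $1/(2n)$ and assume the following.

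- For the random pool, each permutation has at least $m/2$ mixed batches.
- For RR, each class has at least $m/2$ members. (Apply the bound to the identity permutation.)

Condition on $y$. For the random pool, condition also on the label at every position of every permutation. The permutations are then independent, uniform, label-preserving assignments of examples to positions. The number $M'$ is now fixed. Assume (2) and put $\Delta=d-(B-1)M'$. Note that (2) implies $d\ge\lambda$.

**The classifier.** Decompose row $t$ of $X$ as
$$X_t=\tilde X_t+g_t\,y/\sqrt n,\qquad \tilde X_t\perp y .$$
Then $g\sim N(0,I_d)$ is independent of $\tilde X$ and of the pool. Let $V\subset\mathbb R^d$ be the orthogonal complement of the points of all monochromatic batches, and let $P$ be the orthogonal projector onto $V$. Then $\operatorname{tr}P\ge\Delta$. Since $\mathsf{BN}$ ignores constant shifts, $P$ does not depend on $g$. We take
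$$v=Pg .$$
Its margins on monochromatic batches vanish.

Fix a mixed batch $S$ and an example $i\in S$. For the random pool, this means fixing their positions, so their contents remain random. The corresponding margin is
$$F=\sum_t(Pg)_tf_t(g_t),\qquad f_t(s)=y_i\,\mathsf{BN}\big((\tilde X_t+sy/\sqrt n)_S\big)_i .$$
Since $|f_t|\le\sqrt B$, the numbers $b_t=\mathbb E_gf_t(g_t)$ and $c_t=\mathbb E_g[g_tf_t(g_t)]$ are at most $\sqrt B$ in absolute value. Define
$$T=\mathbb E_gF=\sum_tP_{tt}c_t .$$
We show that $F$ is close to $T$, that $T$ is close to $\mathbb ET$, and that $\mathbb ET$ is large.

**Step 1: $F$ is close to $T$.** Condition on everything except $g$, and put $h_t=(f_t(g_t)-b_t)/\sqrt B$. Then
$$F=\langle g,Pb\rangle+\frac{\sqrt B}4\Big[(g+h)^\top P(g+h)-(g-h)^\top P(g-h)\Big].$$
The first term is a centered Gaussian with variance at most $Bd$.

Each of $g\pm h$ has independent centered coordinates with sub-Gaussian norm at most $C$. Also $\|P\|_2\le1$ and $\|P\|_F^2\le d$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), each quadratic form is within $C(\sqrt{d\lambda}+\lambda)$ of its mean with probability at least $1-2e^{-\lambda}$. Hence
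$$\mathbb P\big[|F-T|>C\sqrt{Bd\lambda}\big]\le6e^{-\lambda}.\tag{5}$$

**Step 2: $T$ is close to its mean.** For a subspace $E$ with projector $P_E$, write $T(E)=\sum_t(P_E)_{tt}c_t$. If $E\subset E'$, then $P_{E'}-P_E$ is a projector, so
$$|T(E')-T(E)|\le\sqrt B\,(\dim E'-\dim E).\tag{6}$$
Take $E=\{u\in V:u_t=0\}$, which has codimension at most one in $V$. This subspace does not depend on row $t$. Neither does $T(E)$, because $(P_E)_{tt}=0$. By (6), replacing row $t$ changes $T$ by at most $2\sqrt B$.

For the random pool we must also expose the permutations. First condition on the ordered contents of $S$. By symmetry under relabeling examples within classes, this does not change the law of $T$. Next expose the $BM'$ positions of the monochromatic batches one at a time, and finally expose the rows.

Given the past, two possible values at the next position can be coupled by transposing those two examples in that permutation. This alters at most two monochromatic batches and leaves $S$ unchanged. Dropping the two batches enlarges either version of $V$ by at most $2(B-1)$ dimensions, to a common subspace. By (6), the two values of $T$ differ by at most $4B^{3/2}$.

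In both settings, the squared bounds on the martingale increments sum to at most $4Bd+16B^4M'\le CB^3d$. Azuma's inequality gives
$$\mathbb P\big[|T-\mathbb ET|>CB^{3/2}\sqrt{d\lambda}\big]\le2e^{-\lambda}.\tag{7}$$

**Step 3: the mean is large.** The Jacobian of $\mathsf{BN}$ at $x\in\mathbb R^B$ is $Q_x/\sigma(x)$, where $Q_x$ projects onto $\{\mathbf 1,x\}^\perp$. Since $B\ge3$, the line defining $f_t$ almost surely avoids the constant vectors. Also $\mathbb E[1/\sigma(x)]<\infty$ for standard Gaussian $x$. Gaussian integration by parts therefore gives
$$\mathbb ET=\frac1{\sqrt n}\sum_t\mathbb E\Big[P_{tt}\,\frac{y_i(Q_xy_S)_i}{\sigma(x)}\Big|_{x=X_{t,S}}\Big].\tag{8}$$

The fraction in (8) can be negative, and $P_{tt}$ depends on row $t$. We handle both issues by averaging over $(S,i)$. Let $\nu\in\{1,\dots,B-1\}$ be the number of examples in $S$ with label $y_i$. Since $Q_xy_S$ sums to zero, each class contributes half of $\langle y_S,Q_xy_S\rangle$. The average of the fraction over these $\nu$ examples is thus
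$$\chi_S(x)=\frac{\|Q_xy_S\|^2}{2\nu\,\sigma(x)}\ge0 .$$

For RR, let $R=[n]$. Permuting columns of $X$ within classes preserves its law and leaves $P$ unchanged. We may therefore average (8) over all pairs $(S,i)$ with the given class counts and the given label $y_i$.

For the random pool, let $R$ be the set of examples in mixed batches of the permutation containing $S$. Condition on $X$ and on the contents of all monochromatic batches. This determines $P$ and $R$, and $(S,i)$ is uniform among such pairs inside $R$.

In both cases,
$$\mathbb ET=\frac1{\sqrt n}\sum_t\mathbb E[P_{tt}\bar\chi_t],\tag{9}$$
where $\bar\chi_t$ averages $\chi_S(X_{t,S})$ over all $S\subset R$ with the given class counts. The set $R$ is independent of $X$ and contains at least $m/2$ examples of each class.

For standard Gaussian $x\in\mathbb R^B$, let $\vartheta$ be the angle between the centered versions of $x$ and $y_S$. Then
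$$\|Q_xy_S\|^2=\frac{4\nu(B-\nu)}B\sin^2\vartheta .$$
The centered space has dimension at least two, so $\mathbb P[\sin^2\vartheta\ge\frac12]\ge\frac12$. Independently, $\mathbb P[\sigma(x)\le2]\ge\frac34$ by Markov's inequality. Hence $\chi_S(x)\ge1/(2B)$ with probability at least $3/8$.

The fraction of sets $S$ with $\chi_S(X_{t,S})\ge1/(2B)$ is a two-sample U-statistic. It is an average of means of $q=\lfloor m/(2B)\rfloor$ independent indicators, taken over families of $q$ disjoint sets. By Hoeffding (1963, Section 5), it falls below $1/8$ with probability at most $e^{-q/8}$. Thus
$$\mathbb P\big[\bar\chi_t<1/(16B)\big]\le e^{-q/8}.$$
Since $\bar\chi_t\ge0$, $0\le P_{tt}\le1$ and $\operatorname{tr}P\ge\Delta$, equation (9) yields
$$\mathbb ET\ge\frac{\Delta-de^{-q/8}}{16B\sqrt n}\ge\frac{\Delta}{32B\sqrt n}.\tag{10}$$
The last step uses $d/\Delta\le1+(B-1)M'\le1+n^{B+1}$ and $n\ge C_0B^3\log n$.

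**Completing the proof.** There are at most $n^{B+1}$ margins to check. By (5), (7) and (10), outside an event of probability at most $8n^{B+1}e^{-\lambda}\le1/(2n)$, all of them satisfy
$$F\ge\frac{\Delta}{32B\sqrt n}-CB^2\sqrt{d\log n}.$$
This is positive by (2) once $C_0$ is large enough. Mixed batches exist, so the dataset is not SC, and Proposition 1 gives escape. ∎

### B.3 Proof of Corollary 8

We claim that $(B-1)M/d_*$ and $(B-1)M'/d_*$ tend to $1$ in probability. For RR, this follows from $n_\pm/n\to\frac12$.

For $K$ shuffles, the fraction of monochromatic batches in each permutation has mean $2^{1-B}$ and variance at most $1/m$. The same bounds hold for their average $M'/(Km)$. The expected number of pairs of equal batches is at most $(Km)^2/\binom nB=o(Km)$, so $M'-M=o(Km)$ in probability. This proves the claim.

Now apply Theorem 6(a) below the threshold. Above it, apply Theorem 7, noting that $d_*\gg n\log n$. ∎

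## C Proofs of technical results

### C.1 Proof of Proposition 1

Consider a step with stepsize $\eta$ on a batch $S$, and let $g=\nabla\mathcal L_S(v)$. Each normalized row has $\ell_1$ norm at most $B$, so $\|g\|_\infty\le B$. The update is
$$w^+=w-\eta g\odot\gamma,\qquad\gamma^+=\gamma-\eta g\odot w .$$
Equivalently, $\gamma^+\pm w^+=(\gamma\pm w)\odot(\mathbf 1\mp\eta g)$.

Let $\theta$ be the sum of $-\eta g$ over all steps so far. Since $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$, every coordinate satisfies
$$\gamma_t\pm w_t\ge c\,e^{\pm\theta_t},\qquad c=\exp\Big(-mB^2\sum_k\eta_k^2\Big)>0.$$
Therefore $N:=\|w\|^2+\|\gamma\|^2\ge\frac{c^2}2\sum_te^{2|\theta_t|}$. For each fixed $u\in\mathbb R^d$, there is consequently a constant $C_u$ such that, at all times,
$$\Psi:=N-4\langle u,\theta\rangle+C_u\ge N/2 .$$
Expanding the update and using convexity of $\mathcal L_S$, we get
$$\Psi^+-\Psi\le-4\eta\langle g,v-u\rangle+\eta^2B^2N\le-4\eta\big(\mathcal L_S(v)-\mathcal L_S(u)\big)+\eta^2B^2N .$$

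We also have $N^+\le\frac94N$ and $\|v^+-v\|_1\le2\eta BN$. Throughout epoch $k$, it follows that $N\le CN^k$ and $\|v-v^k\|_1\le C\eta_kN^k$, where $C$ now depends on $m$ and $B$. Each $\mathcal L_S$ is $B$-Lipschitz in $\ell_1$. Summing over the epoch and averaging over its permutation gives
$$\mathbb E[\Psi^{k+1}\mid\text{past}]\le(1+C\eta_k^2)\Psi^k-4\eta_k\big(\mathcal L_\Pi(v^k)-\mathcal L_\Pi(u)\big).\tag{11}$$

We use the theorem of Robbins and Siegmund (1971). Suppose nonnegative adapted sequences satisfy $\mathbb E[\Psi^{k+1}\mid\text{past}]\le(1+\beta_k)\Psi^k-\zeta_k$ with $\sum_k\beta_k<\infty$. Then almost surely $\Psi^k$ has a finite limit and $\sum_k\zeta_k<\infty$.

If the dataset is SC, take $u$ to be a minimizer in (11). Then $\Psi^k$ is almost surely bounded, and so are the iterates.

For general data, fix $u$, $\delta>0$ and $k_0$. Let $\tau$ be the first $k\ge k_0$ with $\mathcal L_\Pi(v^k)<\mathcal L_\Pi(u)+\delta$. Applying the theorem to the process stopped at $\tau$ gives $\sum_{k_0\le k<\tau}\eta_k<\infty$. Thus $\tau<\infty$ almost surely. Letting $u$ and $\delta$ range over rational values, and $k_0$ over the positive integers, proves $\liminf_k\mathcal L_\Pi(v^k)=\inf\mathcal L_\Pi$. If the dataset is not SC, the infimum is not attained, so the iterates are unbounded. ∎

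### C.2 Proof of Proposition 2

We use a standard fact about square roots of polynomials.

**Lemma 9.** *Let $q_1,\dots,q_b$ be pairwise nonproportional positive semidefinite quadratic forms on $\mathbb R^r$, each of rank at least two. Let $l_1,\dots,l_b$ be linear forms, not all zero. Then $\sum_jl_j/\sqrt{q_j}$ vanishes only on a null set.*

*Proof.* The sum is analytic on the set where all $q_j$ are positive. That set is connected, since its complement is a finite union of subspaces of codimension at least two. It therefore suffices to show that the sum is not identically zero.

Suppose it is, and say $l_1\ne0$. For generic $a,a'$, we have $l_1(a)\ne0$, and the polynomials $s\mapsto q_j(a+sa')$ are pairwise nonproportional quadratics without real roots. Their roots form disjoint conjugate pairs. Continue the identity analytically along a loop around one root of the first polynomial and no other root. Only the first term changes sign. Subtracting the two identities gives $l_1(a+sa')\equiv0$, a contradiction. ∎

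The lemma applies to the forms $x\mapsto\sigma(x_S)^2$ on $\mathbb R^n$, which is the case used in Appendix B.1.

Now define
$$q_S(a)=\frac1B\sum_{i\in S}\langle a,\xi_i-\bar\xi_S\rangle^2,\qquad \phi_{S,i}(a)=\frac{\langle a,\xi_i-\bar\xi_S\rangle}{\sqrt{q_S(a)}} .$$
Coordinate $t$ of $z_{S,i}$ is $\phi_{S,i}(a_t)$. For almost every $\Xi$, two properties hold.

1. Any $B-1$ of the centered vectors in a batch are independent. Indeed, they can be prescribed freely, and $r\ge B-1$. In particular, $q_S$ has rank $B-1\ge2$.
2. The forms $q_S$ and $q_{S'}$ are nonproportional whenever $S\ne S'$. Indeed, proportionality is a polynomial condition on $\Xi$. It fails when one column in $S\setminus S'$ is $e_1$, one column in $S'\setminus S$ is $e_2$, and the rest are zero.

Fix such a $\Xi$. If some $I_j$ equals $S_j$, remove one of its elements. This does not change the span, because the batch sums to zero.

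By Lemma 9, every nontrivial linear combination of the remaining functions $\phi_{S_j,i}$ is nonzero almost everywhere. Consider a square matrix obtained by evaluating some of these functions at as many rows of $A$. Expanding its determinant along the last row shows, by induction on its size and Fubini's theorem, that it is nonsingular for almost every $A$. This gives the stated rank outside a null set of $(A,\Xi)$, and there are only finitely many choices of the sets $S_j$ and $I_j$. ∎
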